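# Exact Tightness of the Individual-Sample KL Generalization Bound Characterizes the Quadratic Gaussian Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove a converse to the theorem of Zhou, Tian, and Liu that their KL-divergence-based generalization error bound is exactly tight for the quadratic Gaussian location problem. Consider empirical risk minimization with a differentiable convex loss in any dimension, under a tail condition and a support condition on the gradient. If the bound, optimized over all reference distributions, equals the generalization error for infinitely many sample sizes, then the problem is a Gaussian location problem whose loss matrix is proportional to the inverse covariance. Exactness thus determines both the loss and the data model. One sample size does not suffice: for every $n\ge2$ we construct a non-Gaussian problem on which the bound is exact at $n$ and at no other size $n'\ge2$. For Bregman losses we classify the exactly tight problems at each single sample size. The examples we construct are the only exceptions, and they occur only in dimension one.

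## 1 Introduction

Information-theoretic generalization bounds control overfitting through the dependence between the training data and the learned hypothesis [2, 3]. Since the work of Bu et al. [4], estimation of a Gaussian mean under quadratic loss has been their standard test case. Zhou, Tian, and Liu [1] gave a bound that recovers the generalization error of this problem exactly, at every sample size. Their bound applies the change of measure inequality conditionally on one sample, against a freely chosen reference distribution. For Gaussian vectors, they found that their reference distribution gives equality when the loss matrix is matched to the covariance, and is loose in general.

A sharp inequality raises the question of its equality cases. Here the answer is far from evident, because the bound has two infinite-dimensional parameters: the reference distribution, and a multiplier that may depend on the sample. One might expect this freedom to give equality for other well-behaved problems, such as maximum likelihood in exponential families or Gaussian linear regression.

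In this work we show that it does not. Under the assumptions of Section 2.3, every convex problem other than the matched Gaussian location problem makes the bound strictly loose for all large $n$. The proof has three ingredients. First, equality makes the laws of the hypothesis given one sample exponential tilts of a common measure by the *loss*. Second, the Gibbs conditioning principle says that on rare events the same dependence is a tilt by the *gradient* of the loss. Comparing the two gives a differential equation, which forces the loss to be locally that of an exponential family. Third, a functional equation at a finite sample size singles out the Gaussian family.

We then study a single sample size. There the sample-dependent multiplier does produce new equality cases, in which the learner is a geometric mean. We show that there are no others among Bregman losses.

Section 2 gives the setting and earlier results. Section 3 proves the converse, Section 4 treats a single sample size, and Section 5 concludes. Three lemmas are proved in the appendix.

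## 2 Preliminaries

### 2.1 Generalization Error and the Bound

Let $Z_{[n]}=(Z_1,\dots,Z_n)$ be i.i.d. with law $\xi$, where $n\ge2$. For a measurable loss $\ell:\mathcal W\times\mathcal Z\to\mathbb R$, write
$$L(w)=\mathbb E\,\ell(w,Z),\qquad L_{Z_{[n]}}(w)=\frac1n\sum_{i=1}^n\ell(w,Z_i),\qquad F_z(w)=F(w,z)=L(w)-\ell(w,z).$$
An *empirical risk minimizer* (ERM) is a permutation-invariant kernel $P_{W|Z_{[n]}}$ such that $W$ almost surely minimizes $L_{Z_{[n]}}$ and $F(W,Z_1)$ is integrable. Its generalization error is $\mathrm{gen}_n=\mathbb E F(W,Z_1)$. We write $P_z$ for the law of $W$ given $Z_1=z$, suppressing $n$.

For a probability measure $Q$ with $F\in L^1(Q\otimes\xi)$, let $\Lambda_{z,Q}(\lambda)=\ln\mathbb E_Qe^{\lambda F_z}-\lambda\mathbb E_QF_z$. Theorem 1 and Corollary 1 of [1], optimized over $Q$, state that $\mathrm{gen}_n\le\mathsf B_n\le\overline{\mathsf B}_n$, where
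$$\mathsf B_n=\inf_Q\mathbb E\left[\inf_{\lambda>0}\frac{\mathrm{KL}(P_Z\|Q)+\Lambda_{Z,Q}(\lambda)}{\lambda}\right],\qquad
\overline{\mathsf B}_n=\inf_Q\inf_{\lambda>0}\mathbb E\left[\frac{\mathrm{KL}(P_Z\|Q)+\Lambda_{Z,Q}(\lambda)}{\lambda}\right].$$
We call the problem *tight at $n$* if $\mathsf B_n=\mathrm{gen}_n$ for some ERM. The infima need not be attained.

### 2.2 The Slack in the Change of Measure Inequality

Let $Q^{\lambda,z}$ be the probability measure proportional to $e^{\lambda F_z}Q$. Since $F$ has mean zero under $Q\otimes\xi$,
$$\mathsf B_n-\mathrm{gen}_n=\inf_Q\mathbb E\left[\inf_{\lambda>0}\frac{\mathrm{KL}(P_Z\|Q^{\lambda,Z})}{\lambda}\right].\tag{1}$$
The divergence is read as $+\infty$ if the tilt cannot be normalized. The same identity holds for $\overline{\mathsf B}_n$ with the infimum over $\lambda$ outside the expectation. We will also use a consequence of data processing: for any event $C$,
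$$P(C)\ln\frac1{R(C)}\le\mathrm{KL}(P\|R)+\ln2.\tag{2}$$

**Remark.** A converse must tie the algorithm to the loss, as ERM does. Suppose an arbitrary symmetric algorithm has positive conditional densities $p(w|z)$. Subject to integrability, the loss $-\ln p(w|z)$ then makes (1) vanish, with $Q\propto e^{-L}$ and $\lambda=1$.

### 2.3 Convex Problems and the Gaussian Location Problem

Gradients are taken in $w$, and $\psi=\nabla\ell$. We use three assumptions.

* **(A1)** $\mathcal W\subset\mathbb R^d$ is open and convex. Each $\ell(\cdot,z)$ is convex and differentiable. The function $L$ is finite and strictly convex, and has a minimizer $w^*$.
* **(A2)** For each $w$ there is $r>0$ with $\mathbb E e^{r|\psi(w,Z)|}<\infty$.
* **(A3)** The origin is an interior point of the support of $\psi(w^*,Z)$, and is not an atom.

By convexity, $\psi$ is continuous in $w$ and locally dominated by an integrable function of $z$. Hence $w\mapsto\psi(w,\cdot)$ is continuous in $L^1(\xi)$, and $\nabla L=\mathbb E\psi$. A fixed regularizer may be included in $\ell$, since it does not change $F$.

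We call the problem a *matched Gaussian problem* if $\mathcal W=\mathbb R^d$ and, for almost every $z$,
$$\ell(w,z)=(w-y(z))^TA(w-y(z))+c(z),\qquad y(Z)\sim\mathcal N(w^*,\kappa A^{-1}),\tag{3}$$
for some $A\succ0$, $\kappa>0$ and measurable $y,c$. This is the problem of [1] applied to a statistic $y(Z)$. The choice made there, $Q=\mathcal N(w^*,\frac{n-1}{n^2}\kappa A^{-1})$, gives $P_z=Q^{\lambda,z}$ with $\lambda=\frac n{2\kappa(n-1)}$. Thus $\overline{\mathsf B}_n=\mathrm{gen}_n$ for all $n\ge2$.

In the converse proofs we translate $w^*$ to $0$ and subtract $\ell(0,z)$ from the loss. This changes neither $\mathrm{gen}_n$ nor the bounds. We then have
$$F(0,z)=0,\qquad t(z):=\nabla F(0,z)=-\psi(0,z),\qquad\mathbb E\,t(Z)=0.$$
We write $\bar t=\frac1n\sum_it(Z_i)$, and $U_\delta$ for the open ball of radius $\delta$ about $0$.

### 2.4 Existing Results

Zhou et al. [1] state the equality condition in the change of measure inequality and test it for Gaussian data and one Gaussian reference distribution. They also give a second bound, based on decomposing the loss, that is exact for unmatched Gaussian vectors. Wu et al. [5] explain the asymptotic tightness of a mutual information bound for the Gaussian problem by computing the optimal Donsker–Varadhan function. Other exact results use different information measures. Aminian et al. [6] use the symmetrized KL information for the Gibbs algorithm, and Dong et al. [7] use a binary Jensen–Shannon divergence and binarized losses. These works establish tightness in given settings. We know of no earlier result that recovers the learning problem from equality in the bound of [1].

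Two classical ideas enter our proofs. Lemma 2 adapts Csiszár's entropy proof of the Gibbs conditioning principle [8] to events defined by an ERM. Lemma 3 is related to the theorem of Dynkin [9] and Ferguson [10] that a location family forming a one-parameter exponential family is normal or log-gamma; see also [11]. The scalar dichotomy in that lemma is theirs. We need a local, multivariate version that assumes no density, and we prove it in full.

## 3 A Converse for Exact Tightness

Our main result is the following.

**Theorem 1.** *Under (A1)–(A3), the following are equivalent.*

1. *The problem is tight at infinitely many $n$.*
2. *The problem is a matched Gaussian problem.*
3. *For every $n\ge2$, an ERM exists and satisfies $\overline{\mathsf B}_n=\mathsf B_n=\mathrm{gen}_n$.*

The proof uses three lemmas. The first turns a vanishing infimum in (1) into an identity. Call $z$ and $z'$ *opposed* if there are compact sets $C,C'\subset\mathcal W$, each of positive probability under both $P_z$ and $P_{z'}$, such that
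$$\min_CF_z>\max_{C'}F_z,\qquad\max_CF_{z'}<\min_{C'}F_{z'}.$$

**Lemma 1.** *Assume (A1) and tightness at $n$. There are a set $\mathcal Z_n$ of full measure and a locally finite measure $Q_n$ on $\mathcal W$ such that every $z\in\mathcal Z_n$ opposed to some $z'\in\mathcal Z_n$ satisfies*
$$P_z(dw)=e^{\lambda_n(z)F(w,z)-b_n(z)}Q_n(dw),\qquad 0\le\lambda_n(z)<\infty,\quad b_n(z)\in\mathbb R.\tag{4}$$
*If $\overline{\mathsf B}_n=\mathrm{gen}_n$, then $\lambda_n$ can be taken constant.*

The second lemma describes one sample given a rare value of the ERM. Define
$$G=\Big\{w\in\mathcal W:\min_{|e|=1}\mathbb E\langle e,\psi(w,Z)\rangle_+>0\Big\}.$$
This set is open and, by (A3), contains $0$. For $w\in G$, the origin is interior to the convex hull of the support of $\psi(w,Z)$, so this support lies in no affine hyperplane. The function
$$K_w(\tau)=\ln\mathbb Ee^{\langle\tau,\psi(w,Z)\rangle}$$
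is lower semicontinuous, coercive, and strictly convex on its domain. Let $\tau(w)$ be its minimizer, and put
$$I(w)=-K_w(\tau(w)),\qquad\pi(w,z)=\langle\tau(w),\psi(w,z)\rangle+I(w).$$
By (A2), $\nabla K_w(0)=\nabla L(w)$. Hence $\tau(w)=0$ if and only if $w=0$, and $\pi(0,\cdot)=0$.

**Lemma 2.** *Assume (A1)–(A3), and fix ERMs for an infinite set of sample sizes. For each $w\in G$ there are closed balls $C_n(w)$, with centers tending to $w$ and radii tending to zero, such that*
$$\frac{P_z(C_n(w))}{P_W(C_n(w))}\longrightarrow e^{\pi(w,z)}\quad\text{in }L^1(\xi).\tag{5}$$

The third lemma solves (4) when the ERM is locally a function of a sample mean.

**Lemma 3.** *Assume (A1), (A3), and tightness at $n$. Let $O\subset\mathcal W$ be a connected open neighborhood of $0$, and let $u,\mu:O\to\mathbb R^d$ be continuous injections vanishing at $0$. Suppose that:*

* *for almost every $z$, $F(w,z)=\langle u(w),t(z)\rangle$ on $O$;*
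* *almost surely, $W\in O$ if and only if $\bar t\in\mu(O)$, and in that case $\mu(W)=\bar t$.*

*Let $m$ be the law of $\sum_{i=1}^{n-1}t(Z_i)$. Put $\Omega=n\mu(O)$ and $\theta(s)=u(\mu^{-1}(s/n))$. Take $\delta>0$ with $U_{3\delta}\subset\Omega\cap\operatorname{supp}t(Z)$.*

*Then (4) holds for almost every $z$ with $0<|t(z)|<\delta$. Suppose further that $\lambda_n$ does not vanish almost everywhere on this set. Then $\theta$ is smooth, $m$ has a smooth positive density $e^\varphi$ on $\Omega'=\Omega+U_\delta$, and $-\nabla^2\varphi=\rho D\theta$ on $\Omega$ for some $\rho>0$. Moreover, one of the following holds.*

* *(a) $\nabla^2\varphi$ is constant on $\Omega'$.*
* *(b) $d=1$, $-\varphi''(s)=\beta e^{\gamma s}$ on $\Omega'$ with $\beta,\gamma\ne0$, and $\lambda_n$ is not constant.*

*Proof of Theorem 1.* The implication 2 ⇒ 3 is the result of [1] recalled in Section 2.3, and 3 ⇒ 1 is immediate. Assume statement 1.

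**Step 1: comparing the two tilts.** Fix a countable dense set $\mathcal D\subset G$ containing $0$. Pass to a subsequence of the tight sample sizes along which (5) holds almost everywhere for every $w\in\mathcal D$. Let $\mathcal Z_0\subset\bigcap_n\mathcal Z_n$ be a set of full measure on which these limits hold and $t(z)\ne0$. Then $t(\mathcal Z_0)$ is dense near the origin. Also, for each $w\in G$, the vectors $(\nabla F(w,z),1)$ with $z\in\mathcal Z_0$ span $\mathbb R^{d+1}$.

Given $z\in\mathcal Z_0$, choose $z'\in\mathcal Z_0$ with $\langle t(z),t(z')\rangle<0$. A point $w_z\in\mathcal D$ close to a small positive multiple of $t(z)$ satisfies
$$F(w_z,z)>0>F(w_z,z').\tag{6}$$
For large $n$, the balls $C_n(w_z)$ and $C_n(0)$ show that $z$ and $z'$ are opposed. So (4) holds at $z$ for all large $n$.

Integrate (4) over $C_n(w)$ and over $C_n(0)$, and take the logarithm of the ratio. This eliminates $b_n(z)$. By (5) and the continuity of $F_z$,
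$$\lambda_n(z)\big(F(w,z)+o(1)\big)-c_n(w)\longrightarrow\pi(w,z),\qquad w\in\mathcal D,\ z\in\mathcal Z_0,\tag{7}$$
where $c_n(w)$ does not depend on $z$.

Subtract (7) at $(w_z,z')$ from (7) at $(w_z,z)$. By (6) and $\lambda_n\ge0$, the sequence $\lambda_n(z)$ is bounded. Then (7) shows that every $c_n(w)$ is bounded. Pass to a further subsequence along which $c_n(w)$ converges for all $w\in\mathcal D$. By (7) at $(w_z,z)$, each $\lambda_n(z)$ converges to some $\lambda(z)\in[0,\infty)$. Since $\psi=\nabla L-\nabla F$, the limit of (7) is
$$\lambda(z)F(w,z)=\langle X(w),\nabla F(w,z)\rangle+k(w),\tag{8}$$
where $X=-\tau$ on $\mathcal D$ and $k$ is a scalar function.

**Step 2: the multiplier is constant.** Near any point of $G$, the equations (8) for $d+1$ suitable values of $z$ form an invertible linear system for $(X(w),k(w))$, with continuous coefficients. So $X$ and $k$ extend continuously to $G$, and (8) holds on $G\times\mathcal Z_0$.

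The left side of (8) vanishes and is differentiable at $w=0$. The linear system shows that the same is true of $X$ and $k$. Differentiating (8) at $0$ gives
$$\lambda(z)t(z)=DX(0)^Tt(z)+\nabla k(0).$$
By density, the affine map on the right sends each small nonzero vector to a nonnegative multiple of itself. Approaching the origin from opposite directions gives $\nabla k(0)=0$. Every nonzero vector is then an eigenvector of $DX(0)^T$, so this matrix is scalar and $\lambda(z)$ is a constant $\lambda$. Averaging (8) over $z$ gives $k=0$. Thus
$$\lambda F(w,z)=\langle X(w),\nabla F(w,z)\rangle,\qquad w\in G,\ z\in\mathcal Z_0.\tag{9}$$
If $\lambda=0$, then $X=0$, which contradicts $\tau(w)\ne0$ for $w\ne0$. Hence $\lambda>0$.

**Step 3: a local exponential family.** Choose $z_1,\dots,z_d\in\mathcal Z_0$ such that the $t(z_j)$ form a basis. Define a $C^1$ map $u:\mathcal W\to\mathbb R^d$ by $\langle u(w),t(z_j)\rangle=F(w,z_j)$. Then $u(0)=0$ and $Du(0)=\mathbf I$, and (9) gives $Du\,X=\lambda u$ on $G$.

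Let $O\subset G$ be any open neighborhood of $0$ that $u$ maps diffeomorphically onto a convex set. We claim that
$$F(w,z)=\langle u(w),t(z)\rangle,\qquad w\in O,\ z\in\mathcal Z_0.\tag{10}$$
Indeed, for $f=F_z\circ u^{-1}$, equation (9) reads $f(x)=\langle x,\nabla f(x)\rangle$. So $f(rx)/r$ is constant for $r\in(0,1]$. Letting $r\to0$ gives $f(x)=\langle x,t(z)\rangle$.

A small such $O$ exists by the inverse function theorem. On it,
$$\psi(w,z)=Du(w)^T(\mu(w)-t(z)),\qquad\mu(w):=Du(w)^{-T}\nabla L(w).$$
Let $K(x)=\ln\mathbb Ee^{\langle x,t(Z)\rangle}$. With $x=-Du(w)\tau$, we have $K_w(\tau)=K(x)-\langle x,\mu(w)\rangle$. For $w\in\mathcal D\cap O$, the minimum is attained at $x=Du(w)X(w)=\lambda u(w)$. Shrink $O$ so that $\lambda u(O)$ lies in the interior of the domain of $K$. The first-order condition and continuity give
$$\mu(w)=\nabla K(\lambda u(w)),\qquad w\in O.\tag{11}$$
In particular, $\mu$ is injective.

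**Step 4: the family is Gaussian.** Almost surely, a point $w\in O$ minimizes $L_{Z_{[n]}}$ exactly when $\mu(w)=\bar t$. Such a point is the only minimizer, because the set of minimizers is convex and meets the open set $O$ in one point. So Lemma 3 applies.

Fix $\delta$ with $U_{3\delta}\subset\operatorname{supp}t(Z)$. For large $n$ we have $U_{3\delta}\subset\Omega$. Since $\lambda_n(z)\to\lambda>0$ on $\mathcal Z_0$, the nonvanishing condition also holds for large $n$. Fix such an $n$. By (11),
$$\theta(s)=\lambda^{-1}(\nabla K)^{-1}(s/n).$$
In case (a), $\theta$ is affine. Then $K$ is quadratic near $0$, so $t(Z)\sim\mathcal N(0,V)$ with $V\succ0$.

We now exclude case (b). There $\theta'(s)$ is proportional to $e^{\gamma s}$, and $\beta>0$ because $\theta$ is increasing. Put $\sigma^2=K''(0)$ and $q=n\gamma\sigma^2$. Inverting $\theta$ gives, near $0$,
$$K''(x)=\frac{\sigma^2}{1+qx},\qquad K(x)=\frac{\sigma^2}{q^2}\big[(1+qx)\ln(1+qx)-qx\big].\tag{12}$$
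The resulting formula for the moment generating function extends analytically to a strip around the imaginary axis. Therefore
$$\ln|\mathbb Ee^{iyt(Z)}|=\frac{\sigma^2}{q^2}\Big[\tfrac12\ln(1+q^2y^2)-qy\arctan(qy)\Big].$$
The characteristic function decays exponentially, so $m$ has a real-analytic density on $\mathbb R$. On $\Omega'$, and hence everywhere, this density equals
$$\exp\big(a_0+a_1s-\beta\gamma^{-2}e^{\gamma s}\big)\tag{13}$$
for some constants $a_0,a_1$. Integrability requires $\alpha:=a_1/\gamma>0$. The moment generating function of (13) is $(\beta/\gamma^2)^{-x/\gamma}\Gamma(\alpha+x/\gamma)/\Gamma(\alpha)$, so
$$(n-1)K''(x)=\sum_{j\ge0}\frac1{(x+\gamma(\alpha+j))^2}.\tag{14}$$
This function has infinitely many poles, contradicting (12).

**Step 5: from local to global.** We now know that $t(\mathcal Z_0)$ is dense in $\mathbb R^d$. Wherever (10) holds, $L-\langle u,x\rangle$ is therefore locally convex for every $x\in\mathbb R^d$. Dividing by $|x|$ and letting $x\to\infty$ in opposite directions shows that $u$ is locally affine. Hence $u(w)=w$ on every set $O$ of the kind considered in (10).

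Let $J$ be a closed segment in $\mathcal W$ starting at $0$. Suppose that, for all $z\in\mathcal Z_0$, the identity $F(w,z)=\langle w,t(z)\rangle$ holds near every point of $J$ except possibly the far endpoint. By continuity, on all of $J$ we have $u(w)=w$, $Du=\mathbf I$, and $\psi(w,z)=\nabla L(w)-t(z)$. The last identity gives $J\subset G$.

On a thin convex neighborhood of $J$ in $G$ we have $\|Du-\mathbf I\|<1/2$, so $u$ is a diffeomorphism there. Its image contains a convex open neighborhood of $J$. Applying (10) to the preimage of that neighborhood shows that $F(w,z)=\langle w,t(z)\rangle$ near all of $J$. The identity thus propagates along every ray from $0$, and holds on $\mathcal W$.

Consequently $G=\mathcal W$. Since $K$ is finite everywhere, the argument for (11) gives $\nabla L(w)=\lambda Vw$ throughout $\mathcal W$. Hence
$$\ell(w,z)=\tfrac\lambda2w^TVw-\langle w,t(z)\rangle.$$
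This is (3) with $A=\lambda V/2$, $y=(\lambda V)^{-1}t$, and $\kappa=1/(2\lambda)$. Finally, the ERM is the mean of the $y(Z_i)$, which has full support and lies in $\mathcal W$ almost surely. The convex set $\mathcal W$ is therefore dense, so it is $\mathbb R^d$. ∎

The loss in (3) has a constant Hessian, which gives a simple test.

**Corollary 1.** *Assume (A1)–(A3). Unless almost all the functions $\ell(\cdot,z)$ are quadratics with a common Hessian, every ERM has $\mathsf B_n>\mathrm{gen}_n$ for all sufficiently large $n$.*

For example, this applies to least squares regression with a nondegenerate Gaussian design and independent Gaussian noise.

## 4 The Location Problem Revisited: A Single Sample Size

### 4.1 An Exactly Tight Non-Gaussian Problem

We call a problem a *log-gamma problem of order $n$* if $d=1$ and, after an invertible affine change of $w$,
$$\mathcal W=(0,\infty),\qquad\ell(w,z)=\kappa\Big(w\ln\frac w{y(z)}-w\Big)+c(z),$$
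where $\kappa>0$ and the positive variables $Y_i=y(Z_i)$ satisfy
$$(Y_1\cdots Y_{n-1})^{1/n}\sim\mathrm{Gamma}(\alpha,1)\quad\text{for some }\alpha>0.$$
Up to scaling and a function of $z$, the loss is the unnormalized KL divergence from $w$ to $y$. The ERM is the geometric mean of $Y_1,\dots,Y_n$. For $n=2$, the data are squares of gamma variables.

**Proposition 1.** *For every $n\ge2$ and $\alpha>0$, log-gamma problems of order $n$ exist and satisfy (A1)–(A3). They have*
$$\mathsf B_n=\mathrm{gen}_n=\frac{\kappa n}{n-1}\,\alpha^{1/(n-1)}.$$

*Proof.* Let $H_j$ be i.i.d. $\mathrm{Gamma}(\frac1{n-1},1)$, and define the $L^2$-convergent series
$$\frac{\ln Y}n=\frac{\Gamma'(\alpha)}{(n-1)\Gamma(\alpha)}+\sum_{j\ge0}\frac{\frac1{n-1}-H_j}{\alpha+j}.$$
The Weierstrass product for $\Gamma$ gives
$$\mathbb EY^{x/n}=\big(\Gamma(\alpha+x)/\Gamma(\alpha)\big)^{1/(n-1)},\qquad x>-\alpha,\tag{15}$$
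so $Y$ has the required law. This law is unique, because $\Gamma(\alpha+iy)$ has no zeros.

The variable $\ln Y$ has a density and some exponential moments. Its support is $\mathbb R$: the supports of the partial sums are half-lines increasing to $\mathbb R$, and the independent remainders tend to zero in $L^2$. Assumptions (A1)–(A3) follow.

Given $Y_1=y$, the ERM is $y^{1/n}$ times a $\mathrm{Gamma}(\alpha,1)$ variable. Hence
$$P_z(dw)\propto w^{\alpha-1}e^{-y^{-1/n}w}dw.$$
Let $\ln y_0=\mathbb E\ln Y$, and let $Q$ be this law at $y=y_0$. Up to a function of $z$, we have $F(w,z)=\kappa w\ln(y/y_0)$. Thus $P_z=Q^{\lambda(z),z}$ for
$$\lambda(z)=\frac{y_0^{-1/n}-y^{-1/n}}{\kappa\ln(y/y_0)}>0,$$
and (1) vanishes. Finally, $\mathrm{gen}_n=\kappa\alpha\,\mathbb E[Y^{1/n}\ln(Y/y_0)]$. Differentiating (15) at $0$ and at $1$ gives the stated value. ∎

So "infinitely many $n$" in Theorem 1 cannot be replaced by a single $n$, however large.

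### 4.2 Classification for Bregman Losses

Consider losses of the form
$$\ell(w,z)=f(w)-\langle w,g(z)\rangle+c(z).\tag{16}$$
These include the quadratic losses of [1] and the losses of Section 4.1. They also include mean estimation under a Bregman divergence of Legendre type, written in the dual parameter. Such a reparametrization does not affect the bounds. The next theorem does not need (A2).

**Theorem 2.** *Let $\ell$ have the form (16), assume (A1) and (A3), and fix $n\ge2$. The problem is tight at $n$ if and only if it is a matched Gaussian problem or a log-gamma problem of order $n$. Moreover, $\overline{\mathsf B}_n=\mathrm{gen}_n$ holds only in the matched Gaussian case.*

*Proof.* Sufficiency was shown in Section 2.3 and Proposition 1. Assume tightness at $n$. After normalization, $\ell(w,z)=L(w)-\langle w,t(z)\rangle$, and the ERM satisfies $\nabla L(W)=\bar t$. Apply Lemma 3 with $O=\mathcal W$, $u(w)=w$, and $\mu=\nabla L$. The set $\Omega$ is open by invariance of domain, so a suitable $\delta$ exists.

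For almost every $z$, the translate of $m$ by $t(z)$ is carried by $\Omega$ and is the image of $P_z$ under $n\mu$. If $\lambda_n$ vanished for almost every $z$ with $0<|t(z)|<\delta$, then by (4) two different translates of $m$ would coincide. This is impossible, so the full conclusion of Lemma 3 holds.

The measure $m$ has positive density on $\Omega'$ and is carried by $\Omega-t$ for arbitrarily small $t$. Hence $\Omega+U_\delta\subset\overline\Omega$. It follows that $\overline\Omega=\Omega'=\mathbb R^d$.

In case (a), write $h=-\nabla^2\varphi$. Then $m$ is Gaussian with covariance $h^{-1}$. Taking the continuous root of its characteristic function shows that $t(Z)$ is Gaussian with covariance $h^{-1}/(n-1)$. Also $\theta(s)=hs/\rho$. So the convex set $\mathcal W=\theta(\Omega)$ is dense and equals $\mathbb R^d$, and $\nabla L(w)=\rho h^{-1}w/n$. This gives (3) with $A=\rho h^{-1}/(2n)$ and $y=(2A)^{-1}t$.

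In case (b), $\Omega=\mathbb R$, and $\beta>0$ because $\theta$ is increasing. The density of $m$ is (13). Thus, if $S\sim m$, then $\beta\gamma^{-2}e^{\gamma S}$ is $\mathrm{Gamma}(\alpha,1)$. Put
$$c_0=(\beta/\gamma^2)^{n/(n-1)},\qquad y(z)=c_0e^{n\gamma t(z)},\qquad\tilde w=c_0e^{\gamma s}\ \text{ for }w=\theta(s).$$
Then $(Y_1\cdots Y_{n-1})^{1/n}\sim\mathrm{Gamma}(\alpha,1)$. The variable $\tilde w$ ranges over $(0,\infty)$ and is affine in $w$, with slope $c_0\gamma\rho/\beta$. Finally,
$$\frac{\partial\ell}{\partial w}=\frac sn-t(z)=\frac1{n\gamma}\ln\frac{\tilde w}{y(z)}.$$
So $\partial\ell/\partial\tilde w$ is a positive constant times $\ln(\tilde w/y)$, and the problem is log-gamma of order $n$.

If $\overline{\mathsf B}_n=\mathrm{gen}_n$, then $\lambda_n$ is constant by Lemma 1, which excludes case (b). ∎

**Corollary 2.** *Under the assumptions of Theorem 2, the problem is a matched Gaussian problem if it is tight at two different sample sizes. For $d\ge2$, one sample size suffices.*

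Indeed, a log-gamma problem of order $n$ satisfies (14). The double poles of $K''$ have coefficient $1/(n-1)$, so the problem determines its order.

**Corollary 3.** *Let $\ell(w,z)=(w-z)^TA(w-z)$ on $\mathbb R^d$, with $A\succ0$. Suppose that $\xi$ has a finite second moment, and that its mean is interior to its support and is not an atom. For any fixed $n\ge2$, the sample mean has $\mathsf B_n=\mathrm{gen}_n$ if and only if $\xi$ is Gaussian with covariance proportional to $A^{-1}$.*

In particular, for the sample mean of unmatched Gaussian vectors, no reference distribution removes the looseness found in [1], and no sequence of reference distributions removes it in the limit.

**Remark.** For the Gaussian problem, a sample-dependent multiplier brings no gain. For a log-gamma problem of order $n$, we have $\mathrm{gen}_n=\mathsf B_n<\overline{\mathsf B}_n$. Thus Theorem 1 of [1] can be exact when its Corollary 1 is not, even after both are optimized over $Q$.

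**Remark.** Theorem 2 needs some support condition. Take the loss $(w-z)^2$, $n=2$, and $\xi(j)\propto e^{-j^2/2}$ on the integers. Then $P_z=Q^{1,z}$ for $Q=P_0$, so this discrete problem is tight at $n=2$.

## 5 Conclusion

Among convex problems satisfying (A1)–(A3), exactness of the bound of [1] at infinitely many sample sizes characterizes the matched Gaussian location problem. For Bregman losses, the only other equality cases at a single sample size are the log-gamma problems.

These results do not estimate the size of the gap. They also do not cover discrete gradient laws or the decomposed bound of [1]. We leave open whether $\overline{\mathsf B}_n=\mathrm{gen}_n$ at one sample size forces the Gaussian problem for general convex losses, as it does for Bregman losses.

## Appendix A: Proof of Lemma 1

Choose reference distributions $Q_{(j)}$ for which the expectation in (1) is at most $2^{-j}$. The integrands then tend to zero on a set $\mathcal Z_n$ of full measure. So for $z\in\mathcal Z_n$ there are $\lambda_j^z>0$ such that the tilts $R_j^z\propto e^{\lambda_j^zF_z}Q_{(j)}$ satisfy
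$$\mathrm{KL}(P_z\|R_j^z)=o(\lambda_j^z)\qquad(j\to\infty).$$

Let $z,z'\in\mathcal Z_n$ be opposed, and let $\Delta>0$ be the smaller margin in the two defining inequalities. Put $r_j=\ln[Q_{(j)}(C)/Q_{(j)}(C')]$. By (2),
$$r_j+\lambda_j^z\Delta\le\ln\frac{R_j^z(C)}{R_j^z(C')}\le O(1)+o(\lambda_j^z),$$
$$-r_j+\lambda_j^{z'}\Delta\le\ln\frac{R_j^{z'}(C')}{R_j^{z'}(C)}\le O(1)+o(\lambda_j^{z'}).$$
Adding these shows that $\lambda_j^z+\lambda_j^{z'}$ is bounded. Hence $\mathrm{KL}(P_z\|R_j^z)\to0$, and $R_j^z\to P_z$ in total variation.

If there is no opposed pair, there is nothing to prove. Otherwise fix an opposed point $z_0$, pass to a subsequence with $\lambda_j^{z_0}\to\lambda_n(z_0)$, and set $Q_n=e^{-\lambda_n(z_0)F_{z_0}}P_{z_0}$. For any other opposed $z$, take a further subsequence, depending on $z$, with $\lambda_j^z\to\lambda_n(z)$. For suitable constants $c_j$,
$$R_j^z=c_j\exp\big(\lambda_j^zF_z-\lambda_j^{z_0}F_{z_0}\big)R_j^{z_0}.$$
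The exponential factor converges uniformly on compact sets. Evaluating both sides on a compact set of positive probability under $P_z$ and $P_{z_0}$ shows that $c_j$ has a limit in $(0,\infty)$. Passing to the limit on each compact set gives (4).

If $\overline{\mathsf B}_n=\mathrm{gen}_n$, the numbers $\lambda_j^z$ can be chosen independent of $z$. Their limit is then independent of $z$ too. ∎

## Appendix B: Proof of Lemma 2

Fix $w\in G$, and abbreviate $\psi=\psi(w,\cdot)$, $\tau=\tau(w)$, and $I=I(w)$. Let $\eta>0$.

**A change of data distribution.** We first show that for every $w'$ close enough to $w$ there is a law $\zeta$, with $d\zeta/d\xi$ bounded above and away from zero, such that
$$\mathbb E_\zeta\psi(w',Z)=0,\qquad\mathrm{KL}(\zeta\|\xi)\le I+\eta.\tag{17}$$

The functions $K^{(j)}(x)=\ln\mathbb E[e^{\langle x,\psi\rangle}1\{|\psi|\le j\}]$ are smooth and coercive for large $j$, and increase to $K_w$. Their sublevel sets are nested and compact, so $\min K^{(j)}\uparrow-I$. Tilting the truncated law at the minimizer gives a law with bounded density, zero mean for $\psi$, and divergence $-\min K^{(j)}$ from $\xi$. Fix such a law $\zeta_0$ with $\mathrm{KL}(\zeta_0\|\xi)\le I+\eta/2$.

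Next consider the laws whose densities are bounded above and away from zero. The means of $\psi$ under these laws form a convex set. Since $w\in G$, this set meets every open half-space $\{x:\langle e,x\rangle>0\}$, so it contains a neighborhood of $0$. Choose finitely many such laws whose means have $0$ in the interior of their convex hull. By $L^1$ continuity, the convex hull of their means of $\psi(w',\cdot)$ contains a fixed ball about $0$ for all $w'$ near $w$.

Let $M$ bound their densities, and fix $p\in(0,1)$ with $p\ln M\le\eta/2$. We have $\mathbb E_{\zeta_0}\psi(w',Z)\to0$ as $w'\to w$. So for $w'$ close to $w$, some mixture $\zeta_1$ of the chosen laws makes the mean of $\psi(w',\cdot)$ vanish under $\zeta=(1-p)\zeta_0+p\zeta_1$. Convexity of the divergence gives (17).

**The entropy bound.** For small $\epsilon>0$, take $w'=w-\epsilon\tau$, and let $C$ be the closed ball of radius $\epsilon^2$ about $w'$. The population loss under $\zeta$ is a positive multiple of $L$ plus a convex function. So $w'$ is its unique minimizer.

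Under $\zeta^n$, the empirical loss converges to this population loss uniformly on $C$. This follows from the law of large numbers, since convergence of finite convex functions on a dense subset of an open convex set is locally uniform [12, Theorem 10.8]. Because $\zeta^n\ll\xi^n$, the output $W$ is still a minimizer almost surely. Hence $W\in C$ with probability tending to one under $\zeta^n$. Applying (2) to the two joint laws of $(Z_{[n]},W)$ gives
$$\limsup_n\frac1n\ln\frac1{P_W(C)}\le I+\eta.$$

Return to data drawn from $\xi$, and let $\nu_n$ be the law of $Z_1$ given $W\in C$. Then $d\nu_n/d\xi=P_z(C)/P_W(C)$. The conditional law of $Z_{[n]}$ has density at most $1/P_W(C)$ with respect to $\xi^n$, and all its marginals equal $\nu_n$. Divergence from a product measure is superadditive, so $n\,\mathrm{KL}(\nu_n\|\xi)\le-\ln P_W(C)$. Therefore
$$\limsup_n\mathrm{KL}(\nu_n\|\xi)\le I+\eta.$$

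**Identifying the limit.** By convexity, $\langle\nabla L_{Z_{[n]}}(w),w-W\rangle\ge0$. On the event $W\in C$, this implies
$$\langle\tau,\nabla L_{Z_{[n]}}(w)\rangle\ge-\epsilon|\nabla L_{Z_{[n]}}(w)|.$$
Taking conditional expectations gives $\mathbb E_{\nu_n}\langle\tau,\psi\rangle\ge-\epsilon\mathbb E_{\nu_n}|\psi|$. With $r$ from (A2), the change of measure inequality gives $r\mathbb E_{\nu_n}|\psi|\le\mathrm{KL}(\nu_n\|\xi)+\ln\mathbb Ee^{r|\psi|}$. Since
$$\mathrm{KL}\big(\nu_n\|e^{\pi(w,\cdot)}\xi\big)=\mathrm{KL}(\nu_n\|\xi)-I-\mathbb E_{\nu_n}\langle\tau,\psi\rangle,$$
the upper limit of the left side is at most $\eta+\epsilon r^{-1}(I+\eta+\ln\mathbb Ee^{r|\psi|})$. Let $\eta$ and $\epsilon$ tend to zero slowly enough with $n$. Pinsker's inequality gives (5). ∎

## Appendix C: Proof of Lemma 3

**Reduction to translates.** By invariance of domain, $u$, $\mu$, and $\theta$ are homeomorphisms onto open sets. Let $m_t$ denote the translate of $m$ by $t$. For almost every $z$, the image of $P_z|_O$ under $n\mu$ is $m_{t(z)}|_\Omega$. Discard the $z$ for which this or the representation of $F$ fails, and those outside $\mathcal Z_n$.

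Since $\operatorname{supp}m\supset U_{3\delta}$, the supports of all $P_z$ with $|t(z)|<\delta$ contain a common neighborhood of $0$. Given $z$ with $0<|t(z)|<\delta$, choose another such point $z'$ with $\langle t(z),t(z')\rangle<0$. Choose $w$ in the common neighborhood with $u(w)$ a positive multiple of $t(z)$. Small balls about $w$ and $0$ show that $z$ and $z'$ are opposed, so (4) holds at $z$.

Let $Q$ be the image of $Q_n|_O$ under $n\mu$. For all $t$ in a dense set $T\subset U_\delta$, we obtain
$$m_t(ds)=e^{\langle v(t),\theta(s)\rangle-b(t)}Q(ds)\quad\text{on }\Omega.\tag{18}$$
Here $v(t)=\lambda_n(z)t$ for a chosen $z$ with $t(z)=t$. By hypothesis, we may arrange that $v$ is not identically zero.

**Regularity.** By (18), $\operatorname{supp}Q=\Omega\cap(\operatorname{supp}m+t)$ for every $t\in T$. If $s\in\operatorname{supp}Q$, then $\operatorname{supp}m$ contains $s-T$, and hence $s-U_\delta$. So $\operatorname{supp}Q$ contains a neighborhood of $s$. Being nonempty, open, and closed in $\Omega$, it equals $\Omega$. It follows that $\operatorname{supp}m\supset\Omega'$.

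Choose small closed balls $E_0,\dots,E_d\subset\Omega$ such that the vectors $(\theta(s_j),1)$ are linearly independent whenever $s_j\in E_j$. Let $\chi_j$ be a smooth probability density supported in $E_j$. For $t\in T$, there are $s_j\in E_j$ with
$$\ln\int\chi_j\,dm_t-\ln\int\chi_j\,dQ=\langle v(t),\theta(s_j)\rangle-b(t).$$
The left side is finite and continuous for $t\in\overline{U_\delta}$. So $v$ and $b$ are bounded on $T$. Taking limits along subsequences extends (18) to every $t\in U_\delta$, with $v,b$ bounded and with $v(t)$ a nonnegative multiple of $t$ for $t\ne0$.

On each compact subset of $\Omega$, the measures $m_t$ and $Q$ are now within constant factors of each other, uniformly in $t$. Integrating over $t$ shows that $Q$ is within constant factors of $m(s-U_\delta)\,ds$. This last density is bounded, positive, and lower semicontinuous. Hence $Q=e^{a(s)}ds$ on $\Omega$ and $m=e^{\varphi(s)}ds$ on $\Omega'$, with $a$ and $\varphi$ locally bounded. For every $t$ and almost every $s$,
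$$\varphi(s-t)=a(s)+\langle v(t),\theta(s)\rangle-b(t).\tag{19}$$

Integrating (19) against the $\chi_j(s)$ gives a linear system for $(v(t),b(t))$ with smooth data. Its determinant is an average of nonzero determinants of one sign, so it is invertible. Thus $v$ and $b$ are smooth.

Approaching $0$ from opposite directions gives $v(0)=0$. On some open set, $v(t)$ is a nonzero multiple of $t$, so the values of $v$ affinely span $\mathbb R^d$. Integrating (19) against $d+1$ suitable test functions of $t$ now shows in the same way that $a$ and $\theta$ are smooth. Then $\varphi$ is smooth, and (19) holds everywhere.

**Solving the equation.** Put $h=-\nabla^2\varphi$. Differentiating (19) in $s$ and $t$ gives
$$h(s-t)=D\theta(s)^TDv(t),\qquad s\in\Omega,\ t\in U_\delta.\tag{20}$$
For every $e$, the vector $Dv(0)e$ is a nonnegative multiple of $e$. So $Dv(0)=\rho\mathbf I$ with $\rho\ge0$, and $h=\rho D\theta$ on $\Omega$ by symmetry of $h$.

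Since $\theta(U_\delta)$ is open, Sard's theorem gives $s_*\in U_\delta$ with $D\theta(s_*)$ invertible. If $\rho=0$, then (20) at $s_*$ gives $Dv\equiv0$, and so $v\equiv0$. Hence $\rho>0$.

With $N(t)=Dv(t)/\rho$, equation (20) becomes $h(s-t)=h(s)N(t)$. Let $N_e=\partial_eN(0)$. Then $\partial_eh=-hN_e$ on $\Omega$. Equality of mixed partial derivatives at $s_*$ shows that the matrices $N_e$ commute.

Suppose $d\ge2$. The quadratic map $q(e)=N_ee=D^2v(0)[e,e]/\rho$ is parallel to $e$. The polynomial identities $q_i(e)e_j=q_j(e)e_i$ imply that $q(e)=2\langle c,e\rangle e$ for some vector $c$. By polarization, $N_e=\langle c,e\rangle\mathbf I+ec^T$, and so
$$0=N_eN_f-N_fN_e=\big(\langle c,f\rangle e-\langle c,e\rangle f\big)c^T.$$
Taking $e=c$ and a nonzero $f\perp c$ gives $c=0$. Thus $h$ is constant and invertible on $\Omega$. Then $N(t)=h(0)^{-1}h(-t)=\mathbf I$, and $h$ is constant on $\Omega'$. This is case (a).

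Suppose $d=1$. Then $h'=\gamma h$ for a constant $\gamma$, so $h(s)=\beta e^{\gamma s}$ on $\Omega$ with $\beta\ne0$. Hence $N(t)=e^{-\gamma t}$, and the formula for $h$ extends to $\Omega'$. If $\gamma=0$, this is case (a). Otherwise $v'(t)=\rho e^{-\gamma t}$, so $v$ is not linear and $\lambda_n$ is not constant. This is case (b). ∎
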